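\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\corr}{\mathrm{cor}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\qi}{\mathrm{qi}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Fresh}{\mathsf{Fresh}}
\newcommand{\eps}{\varepsilon}

\title{Sample-optimal Agnostic Learning from Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refuter for a concept class is a test that distinguishes labels having correlation $\delta$ with some concept from labels that are pure noise. Kothari and Livni showed that an efficient refuter using $m$ examples gives an efficient agnostic learner with excess error $O(\delta)$ using $O(m^3/\delta^2)$ examples. The converse reduction is linear, and the true cost of turning a refuter into a learner has remained unknown.

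We show that a refuter that works for every distribution of the unlabeled points gives an efficient agnostic learner with excess error $\delta$ using $O(m^{3/2})$ examples. This is optimal up to a constant factor whenever $m=\Omega(\delta^{-4})$. We also find the optimal exponent for two other standard kinds of refuter. It is $2$ if the refuter works for one fixed distribution of the points, and $1$ if its guarantees hold for worst-case points. All reductions are black-box and run in polynomial time.

The main reduction resembles the stable median technique of Feldman and Steinke from adaptive data analysis. It takes the median of the refuter's answers on subsamples, and perturbs the subsamples so that reused labels look like fresh ones.
\end{abstract}

\section{Introduction}

Before fitting a classifier, one may ask whether the labels carry any signal that the chosen class of models can pick up. A procedure that answers this question is called a \emph{refuter}. Independence tests, two-sample tests and spectral certificates for random constraint satisfaction problems all have this form. A refuter outputs one bit and need not construct a hypothesis.

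Every agnostic learner yields a refuter with about the same number of examples: train on one part of the data and evaluate on the other. This implication underlies much of the evidence that efficient learning needs more data than inefficient learning \cite{DLS13,DLS14}. Kothari and Livni \cite{KL18} proved a converse and proposed the sample size of efficient refutation as a characterization of the sample size of efficient agnostic learning. Their converse cubes the number of examples. The gaps between efficient and inefficient learning are often small polynomials themselves, so the exponent matters. We determine it.

\subsubsection*{Previous Work}

Let $\C$ be a class of functions $\X\to\{\pm1\}$. A \emph{$\delta$-refuter} receives $m$ i.i.d.\ labeled examples. It must accept if some $c\in\C$ has $\E[y\,c(x)]\ge\delta$, and reject if the labels are uniformly random, in each case with probability at least $2/3$. The refuter is \emph{distribution-free} if this holds for every marginal distribution of $x$.

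Kothari and Livni \cite{KL18} use a hybrid argument to extract from a refuter a weak learner with advantage $\Omega(1/m)$. Agnostic boosting \cite{KK09,Fel10} then gives excess error $\delta+\eps$ from $O(m^3/\eps^2)$ examples. The reduction preserves the marginal, so it applies both to distribution-free refuters and to refuters for a fixed marginal. It has since been used in average-case complexity \cite{HN21} and in testable learning \cite{LQ25}. We know of no better published bound for either kind of refuter.

Vadhan \cite{Vad17} independently related realizable learning to refuters whose guarantees hold for every sequence of points. Li, Ren and Zhong \cite{LRZ26} recently extended this equivalence to agnostic learning, with polynomial overhead in the sample size. Daskalakis and Golowich \cite{DG24} learn from an oracle for the optimal empirical error, with cubic dependence on the VC dimension, and ask whether such weak access to a class must have a polynomial cost in samples.

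For particular families of distributions, the gaps between testing and estimation are well understood \cite{Pan08,CDVV14,GP24}. Those results rely on algorithms designed for the family. They give lower bounds for our problem, but they do not convert an arbitrary test into a learner.

\subsubsection*{Our Results}

We write $\err_\cP(h)$ for the error of a classifier $h$ on a distribution $\cP$, and $\opt_\cP(\C)$ for the infimum of this error over $\C$. A reduction is \emph{efficient} if both it and its output hypothesis run in polynomial time with oracle access to the refuter. Our reductions use no other information about $\C$.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1]$ and $\beta\in(0,1/2)$, and suppose that $\C$ has a distribution-free $\delta$-refuter using $m$ examples. There is an efficient reduction that takes
$$O\left(m^{3/2}+\log(1/\beta)/\delta^2\right)$$
examples from an arbitrary distribution $\cP$ and outputs a classifier $h$ with
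$$\Pr\left[\err_\cP(h)\le\opt_\cP(\C)+\delta\right]\ge1-\beta .$$
\end{thm}

Every refuter has $m=\Omega(1/\delta^2)$, so at constant confidence the bound is $O(m^{3/2})$. It halves the exponent in \cite{KL18} and removes the factor $1/\eps^2$. No further improvement is possible in general, even with unbounded computation.

\begin{thm}\label{thm:lower}
There is a constant $K$ with the following property. For all $\delta\in(0,1/64)$ and $m\ge K\delta^{-4}$, some class has a polynomial-time distribution-free $\delta$-refuter using $m$ examples, while learning it to excess error $\delta$ with probability $0.99$ requires $\Omega(m^{3/2})$ examples.
\end{thm}

Theorem \ref{thm:main} also applies to two-sample tests. Any efficient test that detects a difference of $\delta$ in the mean of some $c\in\C$ can be turned into an efficient agnostic learner for $\C$ (Corollary \ref{cor:twosample}).

\paragraph{Worst-case points:}
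A \emph{$\delta$-certifier} must accept every dataset on which some concept has empirical correlation at least $\delta$, and must reject random labels on every sequence of points. This is the strong refutation of \cite{LRZ26}, and it is the guarantee provided by algorithms for semirandom constraint satisfaction \cite{AGK21}. For certifiers there is no multiplicative overhead at all.

\begin{thm}\label{thm:cert}
Suppose that $\C$ has a $\delta$-certifier using $n$ examples. For all $\eps,\beta\in(0,1/2)$ there is an efficient reduction that takes $n+O(\log(1/\beta)/\eps^2)$ examples from an arbitrary distribution $\cP$ and outputs a classifier $h$ with
$$\Pr\left[\err_\cP(h)\le\opt_\cP(\C)+\frac\delta2+\frac5{\sqrt n}+\eps\right]\ge1-\beta .$$
\end{thm}

\paragraph{A fixed marginal:}
Finally, we consider the weakest assumption, which is the one stated in \cite{KL18}.

\begin{thm}\label{thm:fixed}
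Suppose that $\C$ has a $\delta$-refuter for the marginal $\D$ using $m$ examples. There is an efficient reduction that takes $O(m^2)$ examples from any $\cP$ with marginal $\D$ and, with probability at least $0.99$, outputs a classifier $h$ with $\err_\cP(h)\le\opt_\cP(\C)+\delta$. For every constant $\delta\in(0,1/4]$, there are classes and marginals for which $\Omega(m^2)$ examples are necessary.
\end{thm}

Thus the optimal exponents in the three models are $1$, $3/2$ and $2$. We do not determine the optimal dependence on $\delta$ in Theorem \ref{thm:fixed}, or in Theorem \ref{thm:main} when $m=o(\delta^{-4})$.

\subsubsection*{Techniques}

A reduction has to call the refuter on many relabelings of the data, each chosen in response to earlier answers. The refuter is an arbitrary function of $m$ examples. Its sensitivity may be large, and its guarantee holds only with constant probability and only on fresh examples.

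Feldman and Steinke \cite{FS17} address this difficulty in adaptive data analysis. They evaluate an arbitrary $t$-sample estimator on subsamples and release a noisy median of the values. With $n$ data points the noise limits the privacy loss of one release to about $t/n$, and the losses from $k$ releases compose to about $\sqrt k\cdot t/n$. Hence, once $n\approx t\sqrt k$, every answer lies in the interquartile interval that the estimator has on fresh data.

Our reduction has three similar ingredients: subsampling, noise whose privacy losses compose, and a median. The place where the noise enters is different. By the lower bound in Theorem \ref{thm:fixed}, a reduction that relies on the refuter only for the original marginal needs $\Omega(m^2)$ examples. We therefore run the refuter on i.i.d.\ draws from a perturbed version of the dataset itself. Its guarantee of acceptance then holds for every labeling, however that labeling was chosen.

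The danger is that the refuter notices the reuse. A point drawn twice has the same label both times, so even random labels look predictable. To hide this we add to each subsample repeated points with independent random labels. The two labels of a point that occurs twice then have a likelihood ratio of $1\pm O(m/n)$ relative to fresh labels, and only $O(m)$ points are repeated. The total loss is $O(\sqrt m\cdot m/n)$, which matches the calculation of \cite{FS17} with $t=k=m$. So with $n=O(m^{3/2})$ the median is a certifier. Hiding rare repetitions among frequent ones is an idea from lower bounds for closeness testing \cite{BFRSW00,Val11,CDVV14,DK16}. We use it here as a noise mechanism inside an algorithm.

The second step turns a certifier into a predictor. Cover \cite{Cov65} showed how to predict a sequence by averaging a benchmark over random future labels (see also \cite{CS11,RSS12}). His method needs the benchmark to have low sensitivity. We dispense with this assumption by keeping a second copy of the labels. Whenever a label has too much influence, we overwrite its copy in the direction of rejection, as in algorithms for computational concentration of measure \cite{MM19,EMM20}. A potential equal to the reciprocal of the rejection probability shows two things. Correct predictions pay for all the overwritten labels, and the rejection probability stays large enough to be estimated by sampling.

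For a fixed marginal we replace the hybrid argument with a low-variance estimate of the gradient of the acceptance probability. This reduces the number of boosting rounds to $O(m)$. The adaptive decisions in these rounds are made by the algorithm of \cite{FS17}, used as a black box, which avoids an extra logarithmic factor.

\section{Preliminaries}

Let $\X$ be a set of finite strings, let $\Z=\X\times\{\pm1\}$, and let $\C$ be a nonempty class of functions $\X\to\{\pm1\}$. For a distribution $\cP$ on $\Z$ and a bounded $h:\X\to\R$, define
$$\corr_\cP(h)=\E_{(x,y)\sim\cP}[y\,h(x)],\qquad \corr_\cP(\C)=\sup_{c\in\C}\corr_\cP(c).$$
A classifier $h:\X\to\{\pm1\}$ has $\err_\cP(h)=(1-\corr_\cP(h))/2$. We call $\cP$ \emph{null} if $y$ is uniform and independent of $x$. A dataset $s\in\Z^n$ is written $s=(x,y)$ with $x\in\X^n$ and $y\in\{\pm1\}^n$, and $\corr_s$ refers to the uniform distribution on its entries. We set $\sgn(0)=1$ and ignore the rounding of real numbers.

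\subsection{Refutation}

\begin{defn}[Refuter \cite{KL18}]
A randomized algorithm $A:\Z^m\to\{0,1\}$ is a $\delta$-refuter for $\C$ and the marginal $\D$ if the following holds for every $\cP$ with marginal $\D$ and for $S\sim\cP^m$. If $\corr_\cP(\C)\ge\delta$, then $\Pr[A(S)=1]\ge2/3$. If $\cP$ is null, then $\Pr[A(S)=1]\le1/3$. The refuter is distribution-free if this holds for every $\D$.
\end{defn}

\begin{defn}[Certifier]
A randomized algorithm $B:\Z^n\to\{0,1\}$ is a $\delta$-certifier for $\C$ if the following holds. For every $s\in\Z^n$ with $\corr_s(\C)\ge\delta$, $\Pr[B(s)=1]\ge2/3$. For every $x\in\X^n$ and uniformly random $\sigma\in\{\pm1\}^n$, $\Pr[B(x,\sigma)=1]\le1/3$.
\end{defn}

We say that an algorithm \emph{accepts} when it outputs $1$. A $\delta$-refuter is \emph{normalized} if both of its error probabilities are at most $1/5$ and $m\ge100/\delta^2$.

\begin{lem}\label{lem:normal}
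Every refuter can be normalized by increasing $m$ by an absolute constant factor.
\end{lem}
\begin{proof}
Fix $c\in\C$ and a marginal for which the refuter works. The distribution with $\E[y\mid x]=\delta c(x)$ has KL divergence at most $\delta^2$ from the null distribution. The refuter distinguishes the two with advantage $1/3$, so Pinsker's inequality gives $m\ge2/(9\delta^2)$. The majority of seven independent runs errs with probability below $1/5$. We can then pad the input with unused examples.
\end{proof}

\subsection{Quantiles and the Stable Median}

Following \cite{FS17}, for a real random variable $Y$ with distribution $\mathcal Y$ we write
$$\qi_{\mathcal Y}(a,b)=\{v\in\R:\ \Pr[Y\le v]>a\ \text{ and }\ \Pr[Y<v]<b\}.$$
The complement of this interval consists of the two half-lines
\begin{equation}\label{eq:tails}
\{v:\Pr[Y\le v]\le a\}\qquad\text{and}\qquad\{v:\Pr[Y\ge v]\le1-b\},
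\end{equation}
which have probability at most $a$ and $1-b$ under $\mathcal Y$. If $Y\in\{0,1\}$ and $a<1/2$, then a bit $v$ lies in $\qi_{\mathcal Y}(a,1-a)$ exactly when $\Pr[Y=v]>a$. We write $\phi(\mathcal Q)$ for the distribution of $\phi(S)$ when $S\sim\mathcal Q$.

Section \ref{sec:fixed} uses the main theorem of Feldman and Steinke.

\begin{thm}[\cite{FS17}]\label{thm:fs}
Let $T\subset\R$ be finite, and let $\mathcal Q$ be an unknown distribution on a domain $\mathcal U$. There is an efficient algorithm that takes $O(t\sqrt{k\log(1/\beta)}\log(|T|k/\beta))$ samples from $\mathcal Q$ and answers $k$ adaptively chosen queries $\phi_j:\mathcal U^t\to T$ with values $v_j\in T$. With probability at least $1-\beta$, every $j$ satisfies $v_j\in\qi_{\phi_j(\mathcal Q^t)}(1/4,3/4)$.
\end{thm}

\section{Median of Noisy Subsamples}\label{sec:median}

This section converts a distribution-free refuter into a certifier. Throughout, $m\ge100$, $n\ge16000\,m^{3/2}$ and $p=m/n$. Figure \ref{fig:sub} defines the noisy subsample $\Sub(s)$ of a dataset $s$.

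\begin{figure}[h]
\begin{framed}
\noindent Input: $s=(x,y)\in\Z^n$. All random choices are independent.
\begin{enumerate}
\item Form a set $H\subseteq[n]$ by including each index with probability $p$.
\item For each $i\in[n]$, put $\Poi(4p)$ copies of $(x_i,y_i)$ in a bag.
\item For each $i\in H$, add $\Poi(1/2)$ copies of $(x_i,+1)$ and $\Poi(1/2)$ copies of $(x_i,-1)$.
\item Output $m$ items drawn from the bag without replacement. If the bag has fewer than $m$ items, output $m$ copies of $(x_1,+1)$.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The noisy subsample $\Sub(s)\in\Z^m$.}\label{fig:sub}
\end{figure}

Let $\Fresh(x)$ be the same procedure, except that each copy in step 2 receives its own uniformly random label. No label is reused in $\Fresh(x)$.

\begin{thm}\label{thm:median}
Let $\phi:\Z^m\to\R$ be an arbitrary, possibly randomized, estimator. Let $M(s)$ be the median of the values of $\phi$ on $201$ independent draws from $\Sub(s)$.
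\begin{enumerate}
\item For every $s\in\Z^n$, $\ \Pr\left[M(s)\in\qi_{\phi(\Sub(s))}(3/8,5/8)\right]\ge0.99$.
\item For every $x\in\X^n$ and uniformly random $\sigma\in\{\pm1\}^n$,
$$\Pr\left[M(x,\sigma)\in\qi_{\phi(\Fresh(x))}(1/4,3/4)\right]\ge0.98 .$$
\end{enumerate}
\end{thm}

We first show that the noise hides the reuse of labels.

\begin{lem}\label{lem:stable}
For every $x\in\X^n$ and uniformly random $\sigma$, the total variation distance between $\Sub(x,\sigma)$ and $\Fresh(x)$ is at most $1000\,m^{3/2}/n$.
\end{lem}
\begin{proof}
For each index $i$, record the numbers of items with labels $+1$ and $-1$ that it contributes to the bag. In both experiments these $n$ pairs are i.i.d., and the output is the same randomized function of them. Let $\mu$ be the distribution of one pair in $\Sub(x,\sigma)$, and let $\nu$ be its distribution in $\Fresh(x)$. Conditioning on whether $i\in H$ gives $\mu=(1-p)\mu_0+p\mu_1$ and $\nu=(1-p)\nu_0+p\nu_1$. With $\lambda=4p\le1/2$, $j=a+b$ and $0^0=1$,
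\begin{align*}
\mu_0(a,b)&=\frac{e^{-\lambda}}{a!\,b!}\cdot\frac{\lambda^a0^b+0^a\lambda^b}2,
&\nu_0(a,b)&=\frac{e^{-\lambda}}{a!\,b!}\cdot(\lambda/2)^j,\\
\mu_1(a,b)&=\frac{e^{-1-\lambda}\,2^{-j}}{a!\,b!}\cdot\frac{(1+2\lambda)^a+(1+2\lambda)^b}2,
&\nu_1(a,b)&=\frac{e^{-1-\lambda}\,2^{-j}}{a!\,b!}\cdot(1+\lambda)^j .
\end{align*}
If $j\le1$, then $\mu(a,b)=\nu(a,b)$. Suppose $j\ge2$. Both $\mu_0(a,b)$ and $\nu_0(a,b)$ lie in $[0,\lambda^2/(a!\,b!)]$. The last factors of $\mu_1$ and $\nu_1$ are polynomials in $\lambda$ that both begin with $1+j\lambda$. In each, the remaining terms are nonnegative and sum to at most $(2\lambda)^2\,2^j$. Therefore, for all $a$ and $b$,
$$|\mu(a,b)-\nu(a,b)|\le\frac{4\lambda^2}{a!\,b!}=\frac{64p^2}{a!\,b!},
\qquad
\nu(a,b)\ge p\,\nu_1(a,b)\ge\frac{p\,e^{-3/2}\,2^{-j}}{a!\,b!}.$$
In particular, an index that occurs $j$ times has likelihood ratio $1\pm O(2^jp)$. Bounding the KL divergence by the $\chi^2$ divergence,
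$$\mathrm{KL}(\mu\|\nu)\le\sum_{a,b}\frac{(\mu(a,b)-\nu(a,b))^2}{\nu(a,b)}
\le 64^2e^{3/2}p^3\sum_{a,b}\frac{2^{a+b}}{a!\,b!}=64^2e^{11/2}p^3\le2\cdot10^6p^3 .$$
The divergences of the $n$ indices add. By Pinsker's inequality the total variation distance is at most $\sqrt{10^6np^3}=1000\,m^{3/2}/n$.
\end{proof}

Lemma \ref{lem:stable} concerns the average over $\sigma$. The next lemma shows that most labelings behave like the average.

\begin{lem}\label{lem:var}
Fix $x\in\X^n$ and a half-line $I\subseteq\R$, and let $q(\sigma)=\Pr[\phi(\Sub(x,\sigma))\in I]$. For uniformly random $\sigma$, the variance of $q(\sigma)$ is at most $p$.
\end{lem}
\begin{proof}
Let $\tau$ denote all random choices of $\Sub$ and $\phi$. Then $q=\E_\tau q_\tau$, where $q_\tau:\{\pm1\}^n\to\{0,1\}$ depends only on the indices that receive a copy in step 2. Each index receives one with probability at most $4p$. So for nonempty $J\subseteq[n]$, the Fourier coefficient $\widehat{q_\tau}(J)$ is nonzero with probability at most $4p$. By the Cauchy--Schwarz inequality, $\widehat q(J)^2\le4p\,\E_\tau[\widehat{q_\tau}(J)^2]$. Summing over nonempty $J$ gives $\mathrm{Var}(q)\le4p\,\E_\tau[\mathrm{Var}(q_\tau)]\le p$.
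\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:median}]
The median falls in one of the half-lines \eqref{eq:tails} only if at least half of the $201$ values do. By Hoeffding's inequality, the first claim fails with probability at most $2e^{-201/32}<0.01$.

For the second claim, let $I$ be either of the half-lines outside $\qi_{\phi(\Fresh(x))}(1/4,3/4)$, and define $q$ as in Lemma \ref{lem:var}. Lemma \ref{lem:stable} gives $\E[q(\sigma)]\le1/4+1/16$. By Chebyshev's inequality, $q(\sigma)\le3/8$ except with probability $256p<0.005$. When this holds for both half-lines,
$$\qi_{\phi(\Sub(x,\sigma))}(3/8,5/8)\subseteq\qi_{\phi(\Fresh(x))}(1/4,3/4).$$
The second claim now follows from the first.
\end{proof}

\begin{cor}\label{cor:cert}
If $\phi$ is a normalized distribution-free $\delta$-refuter for $\C$ using $m$ examples, then $M$ is a $(3\delta/2)$-certifier for $\C$ using $n=\lceil16000\,m^{3/2}\rceil$ examples.
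\end{cor}
\begin{proof}
Independent Poisson counts are multinomial given their sum. Hence, conditioned on $H$ and on a bag size of at least $m$, the output of $\Sub(s)$ consists of $m$ i.i.d.\ examples. Their distribution $\cP_{s,H}$ is a mixture of the uniform distribution on $s$, with weight $4m/(4m+|H|)$, and a null distribution. Thus
$$\corr_{\cP_{s,H}}(\C)=\frac{4m}{4m+|H|}\cdot\corr_s(\C).$$
Under the same conditioning, $\Fresh(x)$ consists of $m$ i.i.d.\ examples from a null distribution. By Chebyshev's inequality and $m\ge100$, the event $|H|>2m$ and the event that the bag has fewer than $m$ items each have probability at most $0.01$.

Suppose $\corr_s(\C)\ge3\delta/2$. Then $\corr_{\cP_{s,H}}(\C)\ge\delta$ whenever $|H|\le2m$, so $\Pr[\phi(\Sub(s))=0]\le0.22<3/8$. By the first part of Theorem \ref{thm:median}, $M(s)=1$ with probability at least $0.99$.

On the other hand, $\Pr[\phi(\Fresh(x))=1]\le0.21<1/4$ for every $x$. By the second part, $M(x,\sigma)=0$ with probability at least $0.98$.
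\end{proof}

\section{Learning from Certification}

We use a certifier first to predict the labels of a fixed sequence of points, and then to predict the label of a fresh point.

\subsection{Sequential Prediction}

A \emph{forecaster} is given $x\in\X^n$. In round $t$ it outputs a prediction $\hat y_t\in[-1,1]$ and then sees the label $y_t$.

\begin{thm}\label{thm:online}
Given a $\delta$-certifier $B$ for $\C$ using $n$ examples, there is an efficient randomized forecaster such that, for every $(x,y)\in\Z^n$,
$$\E\left[\frac1n\sum_{t\in[n]}\hat y_ty_t\right]\ge\corr_{(x,y)}(\C)-\delta-\frac9{\sqrt n}.$$
\end{thm}
\begin{proof}
The claim is trivial for $n<16$, so assume $n\ge16$. Fix $x$. For $z\in\{\pm1\}^n$, let $f(z)$ be the probability that fewer than a $7/12$ fraction of $r$ independent runs of $B(x,z)$ accept. By Markov's inequality, at least a third of all $z$ are accepted by $B$ with probability at most $1/2$. Hence, for a suitable $r=O(\log n)$,
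\begin{equation}\label{eq:f}
\E_\sigma[f(\sigma)]\ge\frac14,\qquad\text{and}\qquad f(z)\le\frac1{100n}\ \text{ whenever }\ \corr_{(x,z)}(\C)\ge\delta .
\end{equation}
Let $W(z_1,\ldots,z_t)$ be the expectation of $f$ when the remaining coordinates are uniformly random, and put
$$b_t=\frac{W(z_1,\ldots,z_{t-1},+1)-W(z_1,\ldots,z_{t-1},-1)}2 .$$
Then $W(z_1,\ldots,z_t)=W(z_1,\ldots,z_{t-1})+b_tz_t$. With polynomially many calls to $B$ we can compute an estimate $\hat b_t$ that is within $1/(100n^2)$ of $b_t$, except with probability $1/(2n^2)$.

The forecaster is given in Figure \ref{fig:forecast}. It maintains a modified label sequence $z$ and a number $w_t$ that serves as an approximate lower bound on $W(z_1,\ldots,z_t)$.

\begin{figure}[h]
\begin{framed}
\noindent Set $w_0=1/4$. For $t=1,\ldots,n$:
\begin{enumerate}
\item Compute $\hat b_t$ and set $g_t=\sqrt n\,\hat b_t/w_{t-1}^2$.
\item If $|g_t|\le1$, predict $\hat y_t=-g_t$, receive $y_t$, and set $z_t=y_t$.
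\item If $|g_t|>1$, predict $\hat y_t=-\sgn(g_t)$, receive $y_t$, and set $z_t=\sgn(g_t)$.
\item Set $w_t=w_{t-1}-w_{t-1}^2\,\hat y_tz_t/\sqrt n$. If $w_t>2$, predict $0$ in all later rounds.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{Forecasting with a certifier.}\label{fig:forecast}
\end{figure}

Assume for now that all the estimates are accurate. In case 2 we have $w_t-w_{t-1}=\hat b_tz_t$. In case 3 we have $w_t-w_{t-1}=w_{t-1}^2/\sqrt n<\hat b_tz_t$. By \eqref{eq:f} and induction,
\begin{equation}\label{eq:w}
w_t\le W(z_1,\ldots,z_t)+\frac t{100n^2}\le2 .
\end{equation}
Also $w_t\ge w_{t-1}(1-2/\sqrt n)>0$.

Define the potential $\Psi_t=\sqrt n/w_t$, which is at least $\sqrt n/2\ge2$. Let $u_t=\hat y_tz_t\in[-1,1]$. The update is $w_t=w_{t-1}(1-u_t/\Psi_{t-1})$, so
$$\Psi_t=\Psi_{t-1}+u_t+\frac{u_t^2}{\Psi_{t-1}-u_t}\le\Psi_{t-1}+u_t+\frac4{\sqrt n}.$$
Moreover, $u_t=\hat y_ty_t-|y_t-z_t|$. This is clear if $z_t=y_t$. Otherwise we are in case 3 and $\hat y_t=-z_t=y_t$, so both sides equal $-1$. Summing over $t$ and using $\Psi_0=4\sqrt n$ gives
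\begin{equation}\label{eq:pot}
0<\Psi_n\le8\sqrt n+\sum_t\hat y_ty_t-\|y-z\|_1 .
\end{equation}

We use \eqref{eq:pot} twice. First, it gives $\Psi_n\le8\sqrt n+n\le3n$, that is, $w_n\ge1/(3\sqrt n)$. By \eqref{eq:w},
$$f(z)\ge\frac1{3\sqrt n}-\frac1{100n}>\frac1{100n},$$
and so $\corr_{(x,z)}(\C)<\delta$ by \eqref{eq:f}. Second, \eqref{eq:pot} bounds $\|y-z\|_1$. Hence, for every $c\in\C$,
$$\sum_tc(x_t)y_t\le\sum_tc(x_t)z_t+\|y-z\|_1\le\delta n+8\sqrt n+\sum_t\hat y_ty_t .$$
Finally, some estimate is inaccurate with probability at most $1/(2n)$. This lowers the expected average correlation by at most $1/n\le1/\sqrt n$.
\end{proof}

\subsection{Generalization}

The forecaster sees future points, so the usual martingale argument for online-to-batch conversion does not apply to it. We instead combine a forward and a backward martingale, as in \cite{ACSZ23,DKY25}.

\begin{proof}[Proof of Theorem \ref{thm:cert}]
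Let $\rho=\delta+9/\sqrt n$, and let $L=O(\log(1/\beta)/\eps^2)$ be sufficiently large. Draw examples $Z_j=(X_j,Y_j)$ from $\cP$ for $j=1,\ldots,n+L-1$.

For each $j\ge n$ we define $h_j:\X\to[-1,1]$ from an independent random seed $\omega_j$. The seed selects a uniformly random ordered $(n-1)$-tuple, without replacement, from the sorted list of $Z_1,\ldots,Z_{j-1}$. It also selects a uniformly random position $t\in[n]$ and all coins of the forecaster and the certifier. To compute $h_j(x)$, insert the point $x$ into the tuple at position $t$, run the forecaster on the first $t-1$ labels, and return $\hat y_t$. Note that $h_j$ depends on $Z_1,\ldots,Z_{j-1}$ only as a multiset. Let $\bar h$ be the average of these $L$ functions.

Fix $c\in\C$ with $\corr_\cP(c)\ge\corr_\cP(\C)-\eps/2$, and let $\Delta_j=Y_j(h_j(X_j)-c(X_j))\in[-2,2]$. Given all the seeds and $Z_1,\ldots,Z_{j-1}$, the expectation of $\Delta_j$ is $\corr_\cP(h_j)-\corr_\cP(c)$. By Azuma's inequality, except with probability $\beta/3$,
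$$\corr_\cP(\bar h)-\corr_\cP(c)\ge\frac1L\sum_j\Delta_j-\frac\eps4 .$$

Next, let $\mathcal G_j$ be the $\sigma$-algebra generated by the multiset $\{Z_1,\ldots,Z_j\}$ and the pairs $(Z_i,\omega_i)$ for $i>j$. Then $\mathcal G_j\subseteq\mathcal G_{j-1}$, and $\Delta_j$ is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_j$, the tuple with $Z_j$ inserted is a uniformly random ordered $n$-tuple from the multiset, and it is independent of the position $t$. Theorem \ref{thm:online} holds for each such tuple, so $\E[\Delta_j\mid\mathcal G_j]\ge-\rho$. Azuma's inequality, applied in decreasing order of $j$, gives $\frac1L\sum_j\Delta_j\ge-\rho-\eps/4$ except with probability $\beta/3$. Together,
$$\corr_\cP(\bar h)\ge\corr_\cP(\C)-\rho-\eps .$$

The function $\bar h$ is the average of the classifiers $\sgn(\bar h-\theta)$ over uniform $\theta\in[-1,1]$, so one of them has correlation at least $\corr_\cP(\bar h)$. These classifiers form a class of VC dimension at most one. We output the one that performs best on $L$ further examples. Except with probability $\beta/3$, this loses at most $\eps$ in correlation. The excess error is then at most $(\rho+2\eps)/2\le\delta/2+5/\sqrt n+\eps$.
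\end{proof}

Our main result follows by combining the median of noisy subsamples with this conversion.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize the refuter using Lemma \ref{lem:normal}. Corollary \ref{cor:cert} gives a $(3\delta/2)$-certifier with $n=O(m^{3/2})$. Since $m\ge100/\delta^2$, we have $5/\sqrt n\le\delta/8$. Theorem \ref{thm:cert} with $\eps=\delta/8$ gives excess error at most $3\delta/4+\delta/8+\delta/8=\delta$.
\end{proof}

A \emph{two-sample $\delta$-test} for $\C$ receives $m$ samples from each of two arbitrary distributions $\D_+$ and $\D_-$ on $\X$. With probability at least $2/3$, it rejects if $\D_+=\D_-$ and accepts if $\sup_{c\in\C}(\E_{\D_+}[c]-\E_{\D_-}[c])\ge\delta$.

\begin{cor}\label{cor:twosample}
Given a two-sample $\delta$-test for $\C$ using $m$ samples, there is an efficient reduction that learns $\C$ to excess error $\delta$ with probability $0.99$ from $O((m+\delta^{-2})^{3/2})$ examples.
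\end{cor}
\begin{proof}
We build a distribution-free $\delta$-refuter using $O(m+\delta^{-2})$ examples. It accepts if the average label exceeds $\delta/4$ in absolute value. Otherwise it runs the test, amplified to error $1/10$, on the positive and the negative examples.

Under a null distribution both steps reject with high constant probability. Now suppose $\corr_\cP(\C)\ge\delta$, and let $b=\E[y]$. If $|b|>\delta/2$, the first step accepts with high constant probability. Otherwise, let $\D_\pm$ be the distribution of $x$ given $y=\pm1$. For every $c\in\C$ we have $\corr_\cP(c)\le\frac12(\E_{\D_+}[c]-\E_{\D_-}[c])+|b|$, so the acceptance condition of the test is met. The claim follows from Theorem \ref{thm:main}.
\end{proof}

\section{Dealing with a Fixed Marginal}\label{sec:fixed}

In this section $A$ is a normalized $\delta$-refuter for the marginal $\D$, and $\cP$ has marginal $\D$. We use the boosting framework of Kalai and Kanade \cite{KK09}, which changes only the labels.

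Let $w(v)=\min\{1,\max\{0,1-v\}\}$ and $\ell(v)=\int_v^\infty w$. For bounded $F:\X\to\R$, define
$$\Lambda(F)=\E_{(x,y)\sim\cP}[\ell(yF(x))],\qquad u_F(x,y)=y\cdot w(yF(x)).$$
Then $\Lambda\ge0$ and $\Lambda(0)=1/2$. Let $\cP_F$ be the distribution obtained from $\cP$ by replacing the label with a random sign of mean $u_F(x,y)$. Since $\ell'=-w$ is $1$-Lipschitz, every bounded $g$ satisfies
\begin{equation}\label{eq:smooth}
\Lambda(F+g)\le\Lambda(F)-\corr_{\cP_F}(g)+\tfrac12\E_\D[g^2].
\end{equation}
For every $c\in\C$ we also have
\begin{equation}\label{eq:excess}
\corr_\cP(c)-\corr_\cP(\sgn F)\le\corr_{\cP_F}(c)+\corr_{\cP_F}(-\sgn F).
\end{equation}
Indeed, if $y\ne\sgn F(x)$ then $w(yF(x))=1$. Otherwise $y(c(x)-\sgn F(x))\le0$, and multiplying it by $w(yF(x))\in[0,1]$ cannot decrease it.

\subsection{A Gradient Estimate}

Let $a_F$ be the probability that $A$ accepts $m$ examples from $\cP_F$. Let $a_{\mathrm{null}}\le1/5$ be this probability for the null distribution with marginal $\D$.

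\begin{lem}\label{lem:grad}
Given $F$ and $m$ fresh examples from $\cP$, one can efficiently construct a random bounded function $g:\X\to\R$ with
$$\E[\corr_{\cP_F}(g)]=a_F-a_{\mathrm{null}}\qquad\text{and}\qquad\E\left[\E_\D[g^2]\right]\le2m .$$
\end{lem}
\begin{proof}
Let the examples be $(x_j,y_j)$ for $j\in[m]$, and put $u_j=u_F(x_j,y_j)$. Draw $\theta$ uniformly from $[0,\pi/2]$. Independently for each $i\in[m]$, draw coins for $A$ and independent signs $\sigma^i_j$ of mean $u_j\sin\theta$ for $j\ne i$. Let $A_i(x,\sigma)$ be the output of $A$, with these coins, when position $i$ holds $(x,\sigma)$ and each other position $j$ holds $(x_j,\sigma^i_j)$. Define
$$g_i(x)=\frac{A_i(x,+1)-A_i(x,-1)}2,\qquad g=\frac\pi2\cos\theta\sum_{i\in[m]}g_i .$$

For $v\in[-1,1]^m$, let $Q(v)$ be the probability that $A$ accepts $x_1,\ldots,x_m$ with independent labels of means $v_1,\ldots,v_m$. This function is multilinear. Given the examples and $\theta$, the mean of $g_i(x)$ is $\partial_iQ(u\sin\theta)$ computed with $x$ in place of $x_i$. It does not involve the $i$-th example. So in any expectation involving only $g_i$, a fresh example $(x,y)$ can be replaced by $(x_i,y_i)$. This gives
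$$\E[\corr_{\cP_F}(g)]=\E\int_0^{\pi/2}\sum_iu_i\cos\theta\;\partial_iQ(u\sin\theta)\,d\theta=\E[Q(u)-Q(0)]=a_F-a_{\mathrm{null}} .$$

Given the examples, $\theta$ and $x$, the values $g_i(x)$ are independent and lie in $[-1/2,1/2]$. Their sum therefore has variance at most $m/4$. We bound the square of its mean by Cauchy--Schwarz and make the same replacement in each term:
$$\E\left[\E_\D[g^2]\right]\le\frac{\pi^2}4\left(\frac m4+m\,\E\left[\cos^2\theta\sum_i\big(\partial_iQ(u\sin\theta)\big)^2\right]\right).$$
For $v\in(-1,1)^m$ and independent signs $\sigma_i$ of means $v_i$, the functions $(\sigma_i-v_i)/\sqrt{1-v_i^2}$ are orthonormal and have mean zero. The coefficient of the output of $A$ on the $i$-th of them is $\sqrt{1-v_i^2}\,\partial_iQ(v)$. That output has variance at most $1/4$, so Bessel's inequality gives $\sum_i(1-v_i^2)(\partial_iQ(v))^2\le1/4$. At $v=u\sin\theta$ we have $1-v_i^2\ge\cos^2\theta$. The second moment is thus at most $\pi^2m/8\le2m$.
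\end{proof}

\subsection{Boosting with the Stable Median}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:fixed}]
Attach an independent random string to each example, to supply the coins for relabeling and for $A$. For each $F$, the following are then Boolean functions of $m$ i.i.d.\ augmented examples. Both begin by relabeling the examples according to $\cP_F$.
\begin{itemize}
\item $\phi_F$ is the output of $A$ on the relabeled examples.
\item $\psi_F$ indicates whether $-\sgn F$ has empirical correlation at least $3/\sqrt m$ on them.
\end{itemize}
Let $k=160000\,m$. Start the algorithm of Theorem \ref{thm:fs} with $t=m$, $T=\{0,1\}$, $\beta=1/200$ and $2k$ queries. It uses $O(m^{3/2}\log m)$ examples. Set $F=0$ and repeat the following at most $k$ times.
\begin{enumerate}
\item Ask the queries $\phi_F$ and $\psi_F$.
\item If the answer to $\phi_F$ is $1$, obtain $g$ from Lemma \ref{lem:grad} using $m$ fresh examples, and replace $F$ by $F+g/(40m)$.
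\item Otherwise, if the answer to $\psi_F$ is $1$, replace $F$ by $F-(\sgn F)/\sqrt m$.
\item If both answers are $0$, stop and output $\sgn F$.
\end{enumerate}
In total this uses $km+O(m^{3/2}\log m)=O(m^2)$ examples.

Call an answer \emph{valid} if the query takes that value with probability greater than $1/4$ on fresh data. By Theorem \ref{thm:fs}, all answers are valid except with probability $1/200$. Consider a round whose two answers are valid.

In step 2 we have $a_F-a_{\mathrm{null}}>1/20$. By \eqref{eq:smooth} and Lemma \ref{lem:grad}, the conditional expectation of the decrease in $\Lambda$ is at least
$$\frac1{20}\cdot\frac1{40m}-\frac m{(40m)^2}=\frac1{1600m}.$$
In step 3, Chebyshev's inequality gives $\corr_{\cP_F}(-\sgn F)\ge1/\sqrt m$. By \eqref{eq:smooth}, $\Lambda$ decreases by at least $1/(2m)$.

In step 4 we have $a_F<3/4$, so $\corr_{\cP_F}(\C)<\delta$. Chebyshev's inequality gives $\corr_{\cP_F}(-\sgn F)\le5/\sqrt m\le\delta/2$. By \eqref{eq:excess}, the output has excess error at most $3\delta/4$.

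Whether the answers of a round are valid is determined before that round's fresh examples are drawn. Since $\Lambda$ starts at $1/2$ and is nonnegative, the expected number of updates made before the first invalid answer is at most $800m$. By Markov's inequality, this number reaches $k$ with probability at most $1/200$. So with probability at least $0.99$, all answers are valid and the algorithm stops in step 4.
\end{proof}

\section{Lower Bounds}

The lower bounds follow from known results about the class $\C_d$ of all functions $[d]\to\{\pm1\}$. For this class,
$$\corr_\cP(\C_d)=\sum_{x\in[d]}|\cP(x,+1)-\cP(x,-1)| .$$
For $\delta<1/64$, learning $\C_d$ to excess error $\delta$ with probability $0.99$ requires at least $d/(320\delta^2)$ examples \cite[Theorem 5.2]{AB99}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\cP'$ be $\cP$ with its labels negated. Then $\cP=\cP'$ if $\cP$ is null, and in general $\corr_\cP(\C_d)$ is the total variation distance between $\cP$ and $\cP'$. Chan, Diakonikolas, Valiant and Valiant \cite{CDVV14} give a polynomial-time test that distinguishes equal distributions on $2d$ points from $\delta$-far ones, using $O(\max\{d^{2/3}\delta^{-4/3},d^{1/2}\delta^{-2}\})$ samples. It yields a distribution-free $\delta$-refuter for $\C_d$. Let $K$ be the constant in the sample bound of this refuter, and set $d=\lfloor(m/K)^{3/2}\delta^2\rfloor$. Since $m/K\ge\delta^{-4}$, both terms in the maximum are at most $m/K$, so $m$ examples suffice for refutation. Learning requires $\Omega(d/\delta^2)=\Omega(m^{3/2})$ examples.
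\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:fixed}]
Let $\D$ be uniform on $[d]$. Then $\corr_\cP(\C_d)$ is the $\ell_1$ distance between $\cP$ and the uniform distribution on $[d]\times\{\pm1\}$. For constant $\delta$, uniformity can be tested to this distance with $O(\sqrt d)$ samples \cite{Pan08}. So there is a refuter with $m$ examples for some $d=\Omega(m^2)$.

Now label the points by a uniformly random $c\in\C_d$. A learner with at most $d/4$ examples has expected error at least $3/8$. Since $3/8>1/4+0.01$, it cannot have error at most $1/4$ with probability $0.99$.
\end{proof}

The linear dependence in Theorem \ref{thm:cert} is also necessary. For every $x\in[d]^n$ and random $\sigma$, the Cauchy--Schwarz inequality gives $\E[\corr_{(x,\sigma)}(\C_d)]\le\sqrt{d/n}$. By Markov's inequality, accepting exactly when $\corr_s(\C_d)\ge\delta$ is a $\delta$-certifier for $n=\lceil9d/\delta^2\rceil$. For $\delta<1/64$, learning $\C_d$ to excess error $\delta$ requires $\Omega(n)$ examples.

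\end{document}
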